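# Acceleration under Continuous Conditions: A Nearly Quadratic Gap Between Deterministic and Randomized Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbations of arbitrarily small star norm can destroy smoothness and strong convexity. For this reason Guille-Escuret, Goujaud, Girotti and Mitliagkas proposed to work with *continuous* conditions, and left the corresponding optimal rates open. We show that under such conditions acceleration can depend on the use of randomness. We pair star strong convexity with the descent inequality, a consequence of smoothness that we prove to be continuous. For condition number $\kappa$, the optimal number of oracle calls is
$$\Theta\Big(\sqrt\kappa\,\log\frac1\varepsilon\Big)\ \text{for randomized algorithms},\qquad \Theta\Big(\frac{\kappa}{\log\kappa}\log\frac1\varepsilon\Big)\ \text{for deterministic ones}.$$
The deterministic lower bound allows exact function values and derivatives of every order. We also study perturbations of smooth functions whose star norm $\delta$ exceeds the lower constant $\mu$. Up to a logarithm, they slow the best deterministic algorithm by a factor $\delta/\mu$ until no acceleration is left. The randomized rate is unchanged as long as $\delta\le\mu\kappa^{1/4}$.

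## 1 Introduction

The usual justification for momentum is a comparison of two complexities. On $L$-smooth, $\mu$-strongly convex functions, gradient descent (GD) needs about $\kappa=L/\mu$ iterations to halve the error. Nesterov's method needs about $\sqrt\kappa$, which is optimal [5, 6]. Randomized first-order algorithms (FOA) obey the same lower bound [16].

In [1], the authors point out that both assumptions are fragile. A perturbation that barely changes the gradient can make $\kappa$ arbitrarily large. They measure perturbations by a *star norm*, and call a condition *continuous* if its constant is stable in that norm. They exhibit ten continuous conditions, analyze GD under them, and conclude by asking for lower bounds and optimal methods. A natural question is what remains of acceleration once both fragile assumptions are given up.

In this paper we keep one consequence of each assumption. From strong convexity we keep the inequality between a point and its nearest minimizer, called star strong convexity in [1]. From smoothness we keep the decrease produced by a gradient step,
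$$f\big(x-\tfrac1L\nabla f(x)\big)\le f(x)-\tfrac1{2L}\|\nabla f(x)\|^2,$$
which is the test used in backtracking. Both conditions are continuous (Section 4).

Our main result, Theorem 5.1, determines the complexity of this pair up to absolute constants. A randomized momentum method retains the rate $\sqrt\kappa$. Deterministic algorithms can improve on GD by a factor of order $\log\kappa$, and by no more. Theorem 5.2 shows that a polynomial gap already appears among star-norm perturbations of convex quadratics, and quantifies it.

## 2 Related Work

Several conditions of [1] are known to rule out acceleration. GD is exactly optimal among deterministic methods under the restricted secant inequality and the upper error bound [2]. It is optimal up to constants for smooth Polyak–Łojasiewicz functions [4]. For convex functions with a quadratic upper bound, the optimal sublinear rate is of order $1/n$ [3].

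Smooth star-convex functions do admit acceleration. It can be obtained with an exact line search [7], or with a bisection that relies on smoothness and costs a logarithmic factor [8]. The continuized Nesterov method [9] replaces the search by a random interpolation. It was analyzed for quasar-convex functions in [10], and for non-unique minimizers in [11]. In that smooth setting, randomness saves at most a logarithm. Our randomized method is a variant of the continuized one, and its key identity also appears in [12]. We claim little novelty for this part: we check that the argument needs only the descent inequality.

Jordan et al. [13] prove that randomness is necessary for finding approximate stationary points of Lipschitz functions at a dimension-free rate. Our separation concerns global minimization, in a class where GD already converges linearly. To our knowledge, no polynomial separation with exact values and gradients was known under the conditions of [1]. Lower bounds for oracles with relative errors are studied in [18]; our oracle is exact.

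We use several known tools: the resisting oracle [6], Nesterov's tridiagonal quadratic [5], the local modification of gradients in [2], and the level scheme of [17]. Definition 4.2 is a scale-invariant form of the inexact smoothness of [14, 15]. The new ingredients are the hard instances of Appendix D and the matching deterministic methods of Appendix C.

## 3 Setup and notation

We minimize $f\in C^1(\mathbb R^d)$ with a nonempty convex set of minimizers $X^*$ and minimum $f^*$. Norms are Euclidean. We write $\pi(x)$ for the projection of $x$ onto $X^*$, and $r(x)=\|x-\pi(x)\|$. Following [1], $\mathrm{SC}^+(L)$ and $\mathrm{SC}^-(\mu)$ denote smoothness and strong convexity.

**Definition 3.1 (Star strong convexity [1]).** $f\in{}^*\mathrm{SC}^-(\mu)$ iff for all $x$,
$$\langle\nabla f(x),x-\pi(x)\rangle\ge f(x)-f^*+\tfrac\mu2 r(x)^2. \tag{1}$$

It is shown in [1] that (1) implies
$$\tfrac\mu2r(x)^2\le f(x)-f^*\le\tfrac1{2\mu}\|\nabla f(x)\|^2. \tag{2}$$
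The condition $\mathrm{PL}^+(L)$ means $\|\nabla f\|^2\le2L(f-f^*)$. It implies $\|\nabla f(x)\|\le Lr(x)$ [1].

**Definition 3.2 (Star norm and continuity [1]).** For $h\in C^1$ vanishing on $X^*$ together with its gradient, let $\|h\|_*=\sup_{x\notin X^*}\|\nabla h(x)\|/r(x)$. An upper condition $\mathcal C^+$ is continuous at $f\in\mathcal C^+(L)$ if, for each $L'>L$, we have $f+h\in\mathcal C^+(L')$ whenever $\|h\|_*$ is small enough. Lower conditions are treated symmetrically.

The condition ${}^*\mathrm{SC}^-$ is continuous, while $\mathrm{SC}^-$ and $\mathrm{SC}^+$ are not [1].

**Definition 3.3 (Complexity).** An algorithm knows the constants of a class $\mathcal C$ and a starting point $x_0$. It queries $(f(x),\nabla f(x))$ at points of its choice and returns a point $\hat x$. It succeeds if
$$f(\hat x)-f^*\le\varepsilon\,(f(x_0)-f^*).$$
We denote by $N_{\rm det}$ the least number of queries with which, in every dimension, some deterministic algorithm succeeds on all of $\mathcal C$. We define $N_{\rm rand}$ likewise for randomized algorithms that succeed with probability at least $2/3$ on each function.

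No span or continuity restriction is placed on the algorithms.

## 4 Continuous relaxations of smoothness

**Definition 4.1 (Descent inequality).** For a step size $\alpha>0$, $f\in\mathrm{DI}^+_\alpha(L)$ iff for all $x$,
$$f(x-\alpha\nabla f(x))\le f(x)-\tfrac1{2L}\|\nabla f(x)\|^2.$$

This condition lies between the two strongest upper conditions of [1]:
$$\mathrm{SC}^+(L)\subseteq\mathrm{DI}^+_{1/L}(L)\subseteq\mathrm{PL}^+(L).$$
On convex quadratics its best constant is therefore the largest eigenvalue of the Hessian. By (2), GD has linear rate $1-\mu/L$ on ${}^*\mathrm{SC}^-(\mu)\cap\mathrm{DI}^+_\alpha(L)$.

**Definition 4.2 (Perturbed smoothness).** $f\in\mathrm{SC}^+(L,\delta)$ iff for all $x,y$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2+\delta\,r(x)\|y-x\|.$$

**Proposition 4.3.** *Let $f\in{}^*\mathrm{SC}^-(\mu)$.*

1. *If $f\in\mathrm{DI}^+_\alpha(L)$, then $\mathrm{DI}^+_\alpha$ is continuous at $f$.*
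2. *If $f\in\mathrm{SC}^+(L,\delta)$, $\|h\|_*\le\eta$, and $f+h$ has the same minimizers as $f$, then $f+h\in\mathrm{SC}^+(L+\eta,\delta+2\eta)$. The minimizers are the same whenever $\eta<\mu$.*

*Proof.* See Appendix A.

In particular, $L\mapsto\mathrm{SC}^+(L,\theta L)$ is continuous at such $f$ for every fixed $\theta>0$.

**Example 4.4.** The piecewise quadratic perturbations of $x^2$ constructed in [1] converge to $x^2$ in star norm, while their smoothness constants diverge. Their constants for $\mathrm{DI}^+_{1/2}$ tend to $2$.

## 5 Optimal rates of convergence

Set $\kappa=L/\mu$ and $\sigma=\delta/\mu$. In the two theorems below, $\kappa$ exceeds an absolute constant and $0<\varepsilon\le\kappa^{-2}$. All implied constants are absolute.

**Theorem 5.1.** *Let $1\le\alpha L\le2$. On ${}^*\mathrm{SC}^-(\mu)\cap\mathrm{DI}^+_\alpha(L)$,*
$$N_{\rm rand}=\Theta\Big(\sqrt\kappa\,\log\frac1\varepsilon\Big),\qquad N_{\rm det}=\Theta\Big(\frac{\kappa}{\log\kappa}\log\frac1\varepsilon\Big).$$

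The range of $\alpha L$ covers the standard choice $\alpha=1/L$, as well as the slightly larger constants that result from a small perturbation.

**Theorem 5.2.** *Let $1\le\sigma\le\sqrt\kappa$. On ${}^*\mathrm{SC}^-(\mu)\cap\mathrm{SC}^+(L,\delta)$,*
$$N_{\rm rand}=O\Big((\sqrt\kappa+\sigma^2)\log\frac1\varepsilon\Big),$$
$$\Omega\Big(\sigma\sqrt\kappa\,\log\frac1\varepsilon\Big)\le N_{\rm det}\le O\Big(\sigma\sqrt\kappa\,\log\kappa\,\log\frac1\varepsilon\Big).$$
*For $\sigma\ge24$, the lower bound is attained by functions within star distance $\delta/2$ of a convex quadratic.*

Table 1 places these results next to the known ones.

| | $\mathrm{SC}^-(\mu)$, deterministic | ${}^*\mathrm{SC}^-(\mu)$, deterministic | ${}^*\mathrm{SC}^-(\mu)$, randomized |
|---|---|---|---|
| $\mathrm{SC}^+(L)$ | $\Theta(\sqrt\kappa)$ [5] | $\tilde\Theta(\sqrt\kappa)$ [8] | $\Theta(\sqrt\kappa)$ [10] |
| $\mathrm{DI}^+_{1/L}(L)$ | $\Theta(\sqrt\kappa)$ | $\Theta(\kappa/\log\kappa)$ † | $\Theta(\sqrt\kappa)$ † |
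| $\mathrm{SC}^+(L,\delta)$ | $O(\sqrt\kappa+\sigma^2)$ | $\tilde\Theta(\sigma\sqrt\kappa)$ † | $O(\sqrt\kappa+\sigma^2)$ † |

*Table 1: Queries divided by $\log(1/\varepsilon)$. A dagger marks a pair of continuous conditions. The symbol $\tilde\Theta$ hides a factor $\log\kappa$.*

### 5.1 The randomized method

Both upper conditions yield
$$f(x-\alpha\nabla f(x))\le f(x)-\tfrac\alpha4\|\nabla f(x)\|^2+\alpha\delta^2r(x)^2. \tag{3}$$
Under $\mathrm{DI}^+_\alpha(L)$ with $\alpha L\le2$, this holds with $\delta=0$. Under $\mathrm{SC}^+(L,\delta)$, it holds for every $\alpha\le1/L$, because $\delta r\|g\|\le\|g\|^2/4+\delta^2r^2$.

Let $\gamma=\sqrt{\alpha\mu}/2$, $a=\gamma(1-\gamma)/(1-3\gamma/4)$ and $z_0=x_0$. With $U_k$ independent and uniform on $(0,1)$, iterate
$$\begin{aligned}y_k&=z_k+U_k^{\,a}(x_k-z_k),\\ x_{k+1}&=y_k-\alpha\nabla f(y_k),\\ z_{k+1}&=(1-\gamma)z_k+\gamma y_k-\tfrac\gamma\mu\nabla f(y_k).\end{aligned}\tag{4}$$

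**Proposition 5.3.** *Assume (1), (3) and $32\gamma\max(1,\sigma^2)\le1$. Then*
$$\mathbb E f(x_N)-f^*\le2(1-\gamma/4)^N(f(x_0)-f^*).$$
*If $f$ is convex, the same bound holds with the deterministic choice $y_k=(x_k+az_k)/(1+a)$.*

*Proof.* See Appendix B.

### 5.2 Deterministic algorithms fail to accelerate

The lower bound in Theorem 5.1 follows from a stronger statement.

**Theorem 5.4.** *Let $\alpha\mu$ be smaller than an absolute constant, and let $p=8\cdot10^4\,\alpha\mu\ln\frac1{\alpha\mu}$. Consider a deterministic algorithm making $N$ queries in dimension $d\ge3(N+1)$. There is $f\in{}^*\mathrm{SC}^-(\mu)$, with a unique minimizer, such that:*

1. *$f(x-t\nabla f(x))\le f(x)-\frac t2\|\nabla f(x)\|^2$ for all $x$ and all $t\in[0,\alpha]$;*
2. *$f$ is affine near every query point;*
3. *$f(\hat x)-f^*\ge\frac14(1-p)^N(f(x_0)-f^*)$.*

*Proof.* See Appendix D.

By item 1, the hard function passes the descent test at every step size up to $\alpha$. By item 2, higher derivatives give no further information.

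To see where the logarithm comes from, take $\alpha=1$. Each answer reveals a direction that carries a fraction $p$ of the still unknown part of $x^*$, in squared norm. Suppose a query at distance $r$ from $x^*$ is at distance $\sqrt s\,r$ from the known part. A vector of length about $\mu r/\sqrt s$ then satisfies (1) and reveals nothing more. To pass the descent test, it must lower $f$ by about $\mu^2r^2/s$.

Along a run of gradient steps, $s$ grows like $kp$, so the total required decrease is about $\mu^2r^2\ln(1/p)/p$. This fits within the available $\mu r^2$ when $p$ is of order $\mu\ln(1/\mu)$. The method of Appendix C exploits the same harmonic sum.

**Remark 5.5.** Choosing $\mu$ so that $p=1/(2N)$ gives a sublinear bound. On star-convex functions in $\mathrm{DI}^+_{1/L}(L)$, every deterministic algorithm has worst-case error $\Omega\big(Lr(x_0)^2/(N\log N)\big)$. The $O(1/N)$ rate of GD [1] is thus optimal there among deterministic algorithms, up to a logarithm.

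## 6 Discussion

Table 1 shows that either fragile assumption is enough for deterministic acceleration. Convexity gives the required inequality at a prescribed point of the segment $[x_k,z_k]$. Smoothness allows a suitable point to be located by bisection. Without either, the inequality still holds on average over the segment, by integration by parts, and this is all that (4) uses.

A finite grid of points cannot replace the random draw. In the proof of Theorem 5.4 the algorithm may submit a batch of queries in each round, with $N$ counting rounds. It suffices that the dimension exceed the total number of queries by $2N+3$.

The results have limits. The hard functions are modified on very small balls, and their smoothness constants depend on the algorithm. This is allowed by the star norm, and by [8] a moderate bound on those constants would remove the gap. The constants in our estimates are large and were not optimized. In Theorem 5.2, a factor $\log\kappa$ separates the deterministic bounds, and the randomized bound is shown to be optimal only for $\sigma\le\kappa^{1/4}$.

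## 7 Conclusion

We determined the optimal deterministic and randomized rates for a pair of continuous conditions implied by smoothness and strong convexity. The accelerated rate survives the passage to this pair, but only for randomized algorithms. Under star-norm perturbations of a smooth function that preserve (1), deterministic algorithms begin to slow down at size $\mu$, while randomized ones tolerate size $\mu\kappa^{1/4}$.

## Appendix A: Continuity

Throughout the appendices we take $f^*=0$. None of the algorithms uses this value.

**Proof of Proposition 4.3.** For item 1, write $g=\nabla f(x)$, $\tilde g=g+\nabla h(x)$ and $r=r(x)$, and suppose $\|h\|_*\le\eta\le L$. We have $\mu r\le\|g\|\le Lr$.

Both steps $x-\alpha g$ and $x-\alpha\tilde g$ lie in the ball of radius $2\alpha Lr$ around $x$. With $K=1+2\alpha L$, the functions $f$ and $h$ are Lipschitz on this ball with constants $LKr$ and $\eta Kr$. Hence
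$$(f+h)(x-\alpha\tilde g)-(f+h)(x)\le-\frac{\|g\|^2}{2L}+3\alpha LK\eta r^2\le-\Big(\frac1{2L}-\frac{3\alpha LK\eta}{\mu^2}\Big)\|g\|^2.$$
Since $\|\tilde g\|\le(1+\eta/\mu)\|g\|$, this gives $\mathrm{DI}^+_\alpha(L')$ for any $L'>L$ once $\eta$ is small.

For item 2, we integrate $\|\nabla h(x+tv)\|\le\eta(r(x)+t\|v\|)$ to obtain
$$h(x+v)-h(x)-\langle\nabla h(x),v\rangle\le2\eta r(x)\|v\|+\tfrac\eta2\|v\|^2.$$
Integrating from $\pi(x)$ gives $|h|\le\eta r^2/2$. By (2), the minimizers are unchanged when $\eta<\mu$. ∎

## Appendix B: Randomized rates

**Lemma B.1.**

1. *If $y\in[x,z]$, then $\|z-\pi(y)\|\le\|z-\pi(x)\|$.*
2. *For all $x,y,z$, $\ \|z-\pi(y)\|^2\le\|z-\pi(x)\|^2+2\|z-y\|\|x-y\|$.*
3. *For $s\ge1$, $\ r(x+sv)^2\le(1-s)r(x)^2+s\,r(x+v)^2+s^2\|v\|^2$.*

*Proof.* The function $w\mapsto\|w-\pi(y)\|^2-\|w-\pi(x)\|^2$ is affine, nonnegative at $x$ and nonpositive at $y$. Its gradient has norm at most $2\|x-y\|$. This proves items 1 and 2.

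For item 3, take $q=\pi(x+v)$ in the identity
$$\|x+sv-q\|^2=(1-s)\|x-q\|^2+s\|x+v-q\|^2+s(s-1)\|v\|^2,$$
and use $\|x-q\|\ge r(x)$. ∎

**Proof of Proposition 5.3.** Let $V=f(x)+\frac\mu2\|z-\pi(x)\|^2$. We drop the index $k$ and mark the next iterate with $+$. Put $g=\nabla f(y)$ and $q=\pi(y)$.

Convexity of the squared norm, inequality (1) at $y$, and $\gamma^2/(2\mu)=\alpha/8$ give
$$\tfrac\mu2\|z^+-q\|^2\le(1-\gamma)\tfrac\mu2\|z-q\|^2-\gamma f(y)-\gamma(1-\gamma)\langle g,z-y\rangle+\tfrac\alpha8\|g\|^2.$$
Since $\|\pi(x^+)-q\|\le\alpha\|g\|$ and $\mu\alpha^2/\gamma=4\gamma\alpha\le\alpha/8$, Young's inequality gives
$$\tfrac\mu2\|z^+-\pi(x^+)\|^2\le(1+\tfrac\gamma2)\big(\tfrac\mu2\|z^+-q\|^2+\tfrac\alpha8\|g\|^2\big).$$
By (2), $\alpha\delta^2r(y)^2\le8\gamma^2\sigma^2f(y)\le\frac\gamma4f(y)$. Thus (3) gives
$$0\le f(x^+)\le(1+\tfrac\gamma4)f(y)-\tfrac\alpha4\|g\|^2.$$
Combining the three bounds with Lemma B.1(1),
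$$V^+\le(1+\tfrac\gamma2)(1-\tfrac{3\gamma}4)\Big(f(y)-a\langle g,z-y\rangle+\tfrac\mu2\|z-\pi(x)\|^2\Big).$$

Let $\varphi(t)=f(z+t(x-z))$. The variable $U^a$ has density $a^{-1}t^{1/a-1}$, so
$$\mathbb E\big[f(y)-a\langle g,z-y\rangle\big]=\int_0^1\big(t^{1/a}\varphi(t)\big)'\,dt=f(x).$$
If $f$ is convex and $y=(x+az)/(1+a)$, the bracket equals $f(y)+\langle g,x-y\rangle\le f(x)$. In both cases $\mathbb EV^+\le(1-\gamma/4)V$. Finally, $V_0\le2f(x_0)$ by (2). ∎

**Randomized bounds in Theorems 5.1 and 5.2.** Under $\mathrm{DI}^+_\alpha(L)$, we have $\gamma=\Theta(\kappa^{-1/2})$. Under $\mathrm{SC}^+(L,\delta)$, choose $\gamma=1/(32(\sqrt\kappa+\sigma^2))$, so that $\alpha=4\gamma^2/\mu\le1/L$. Proposition 5.3 and Markov's inequality give the upper bounds.

For the lower bound we use [16, Theorem 2.4]. It concerns $L$-smooth, $\mu$-strongly convex functions with $r(x_0)\le D$, in dimension at least $\sqrt\kappa$. Reaching error $\eta$ with probability $2/3$ requires a number $Q$ of queries with
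$$1+Q=\Omega\big(\sqrt\kappa\log(1+D\sqrt{\mu/\eta})\big).$$
Taking $\eta=\varepsilon LD^2/2$ gives $\Omega(\sqrt\kappa\log\frac1\varepsilon)$. Both of our classes contain all $\mu$-strongly convex functions that are $(L/2)$-smooth, so the bound applies to them. ∎

## Appendix C: Deterministic rates

### Under ${}^*\mathrm{SC}^-(\mu)$ and $\mathrm{DI}^+_\alpha(L)$

Rescale $f$ so that $\alpha=1$. Then $1/\mu=\Theta(\kappa)$. For $g=\nabla f(y)$ and $t\ge0$,
$$\|g\|^2\le4\big(f(y)-f(y-g)\big),\qquad r(y-tg)^2\le r(y)^2-2tf(y)+t^2\|g\|^2. \tag{5}$$

The method runs in phases. A phase starts from a point $\bar x$ and a number $\Delta$ with $f(\bar x)\le3\Delta$. It must return a point with error at most $2\Delta$. Set
$$F=f-f(\bar x)+2\Delta,\qquad J=\big\lceil\tfrac12\log_2(1/\mu)\big\rceil,\qquad \Gamma=J\Delta.$$
If a query has $F\le\Delta$, the phase returns that point, which is correct. If this does not happen within
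$$\lceil1152/(\mu J)\rceil+16\cdot2^J+2$$
queries, the phase returns $\bar x$.

We must show that the budget cannot be exhausted when $f(\bar x)>2\Delta$. Assume therefore that $f\ge F>\Delta$ at all queries. The phase repeatedly moves a center $c$, initially $\bar x$. We show that each move lowers $r(c)^2$ by at least $\Gamma/192$ per query.

*Short move.* If $F(c)\ge\Gamma/16$, replace $c$ by $c-\nabla f(c)/4$. By (5), $r(c)^2$ decreases by at least $f(c)/4\ge\Gamma/64$.

*Long move.* Otherwise run $y_{i+1}=y_i-\nabla f(y_i)$ from $y_0=c$. The values $F_i=F(y_i)$ are nonincreasing and lie in $(\Delta,\Gamma/16)$. Stop at the first $t=16\cdot2^j$, with $0\le j<J$, such that
$$\frac1{F_{2t}}-\frac1{F_t}\le\frac1\Gamma.$$
Such a $t$ exists, because these $J$ differences sum to less than $1/\Delta=J/\Gamma$.

Let $D=F_t-F_{2t}$ and $v=y_{2t}-y_t$. Then $D\le F_tF_{2t}/\Gamma\le F_{2t}/16$, and hence $D\le2F_{2t}^2/\Gamma$. Summing (5) gives
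$$\|v\|^2\le4tD\le\frac{8tF_{2t}^2}\Gamma,\qquad r(y_t)^2\le r(c)^2+\frac\Gamma4,$$
$$r(y_t)^2-r(y_{2t})^2\ge2tF_{2t}-4D\ge tF_{2t}.$$
Replace $c$ by $y_t+sv$, where $s=\Gamma/(16F_{2t})\ge1$. By Lemma B.1(3),
$$r(y_t+sv)^2\le r(c)^2+\frac\Gamma4-\frac{t\Gamma}{16}+\frac{t\Gamma}{32}\le r(c)^2-\frac{t\Gamma}{64}.$$
This move uses $2t+1\le3t$ queries, as required.

Since $r(\bar x)^2\le6\Delta/\mu$, the completed moves use at most $1152/(\mu J)$ queries. An unfinished move uses at most $16\cdot2^J+1$. The budget is therefore not exhausted.

Each phase costs $O(\kappa/\log\kappa)$ queries and multiplies $\Delta$ by $2/3$. By (2), we may start from $3\Delta=\|\nabla f(x_0)\|^2/(2\mu)\le2f(x_0)/\mu$. Thus $O(\log(\kappa/\varepsilon))=O(\log(1/\varepsilon))$ phases suffice. ∎

### Under ${}^*\mathrm{SC}^-(\mu)$ and $\mathrm{SC}^+(L,\delta)$

Set
$$\lambda=\frac{4\delta^2}\mu,\qquad\beta=\frac1{1280(\lambda+\sqrt{\lambda L})},\qquad\alpha=80\lambda\beta^2,\qquad M=\Big\lceil\frac{32(L+\lambda)}\mu\Big\rceil.$$
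Then $\lambda\ge\mu$, $\alpha\le1/L$ and $\alpha\le\beta/16$. We maintain two points $x,c$, both initially $x_0$, and the potential
$$V=V(x,c)=f(x)+\lambda\|x-c\|^2+\lambda\|c-\pi(x)\|^2.$$

*Search.* Let $w_i=x+i(c-x)/M$ and $\varphi_i=f(w_i)+\lambda\|w_i-c\|^2$. If $\varphi_M\le\varphi_0$, take $y=c$. Otherwise, bisection finds $i$ with $\varphi_i\le\varphi_0<\varphi_{i+1}$, and we take $y=w_i$. This costs $O(\log\kappa)$ queries.

Write $g=\nabla f(y)$, $q=\pi(y)$, $r=r(y)$ and $\rho=\|y-c\|$. By Lemma B.1(1), $W:=V(y,c)\le V$. Applying Definition 4.2 to the pair $w_i,w_{i+1}$ gives
$$\langle g,c-y\rangle\ge2\lambda\rho^2-\delta r\rho-\xi,\qquad \xi:=\frac{(L+\lambda)\|x-c\|^2}M\le\frac{\mu V}{32\lambda}. \tag{6}$$
This is trivial when $y=c$.

*Step.* Set $x^+=y-\alpha g$ and $c^+=c-\beta g$. By Lemma B.1(2),
$$\|x^+-c^+\|^2+\|c^+-\pi(x^+)\|^2\le\big(\|y-c^+\|+2\alpha\|g\|\big)^2+\|c^+-q\|^2.$$
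We expand, and use (3) together with $\lambda(2\beta^2+4\alpha\beta+4\alpha^2)\le10\lambda\beta^2=\alpha/8$:
$$V^+\le W-\tfrac\alpha8\|g\|^2+4\alpha\lambda\rho\|g\|+\alpha\delta^2r^2-\lambda\beta\big(4\langle g,c-y\rangle+2\langle g,y-q\rangle\big).$$
The two terms containing $\|g\|$ sum to at most $32\alpha\lambda^2\rho^2\le2\beta\lambda^2\rho^2$. Also $\alpha\delta^2\le\beta\lambda\mu/4$. By (6) and Young's inequality,
$$4\langle g,c-y\rangle\ge4\lambda\rho^2-\tfrac\mu4r^2-4\xi.$$
Together with (1), this gives
$$V^+\le W-\lambda\beta\big(2f(y)+2\lambda\rho^2+\tfrac\mu2r^2\big)+4\lambda\beta\xi.$$
Since $W\le f(y)+3\lambda\rho^2+2\lambda r^2$, we conclude that
$$V^+\le(1-\tfrac{\beta\mu}4)W+\tfrac{\beta\mu}8V\le(1-\tfrac{\beta\mu}8)V.$$
Finally, $V_0\le(1+8\sigma^2)f(x_0)$ and $1/(\beta\mu)=O(\sigma\sqrt\kappa)$. ∎

## Appendix D: Lower bounds

### D.1 The resisting oracle

Take $x_0=0$, and assume without loss of generality that the queries $x_1,\dots,x_N$ are distinct. Put $n=N+1$ and $x_n=\hat x$.

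After receiving $x_m$, the oracle chooses orthonormal vectors $e_m,u_m$. They are orthogonal to $x_1,\dots,x_m$ and to all earlier $e_i,u_i$. This is possible when $d\ge3n$. For $0<p\le1/2$, the minimizer will be
$$x^*=\sum_{i=1}^n\zeta_ie_i,\qquad \zeta_i=\sqrt{p(1-p)^{i-1}}\ \ (i\le N),\qquad\zeta_n=(1-p)^{N/2}.$$
Then
$$\|x^*\|=1,\qquad\|\hat x-x^*\|^2\ge(1-p)^N. \tag{7}$$

We write $y=x-x^*$ and $r=\|y\|$. For $0\le i\le n$, let
$$P_i=I-\sum_{l>i}e_le_l^\top,\qquad s_i=\frac{\|P_iy\|^2}{r^2}.$$
With $y_i=\langle y,e_i\rangle$, we have $s_i-s_{i-1}=y_i^2/r^2$ and $s_n=1$.

At the query $x_m$, we have $y_i=-\zeta_i$ and $\langle y,u_i\rangle=0$ for all $i\ge m$. Thus $y_m^2=p(1-s_{m-1})r^2$, which gives
$$s_m\ge p,\qquad y_m^2\ge p(1-s_m)r^2. \tag{8}$$
The vector $P_my$ and the numbers $r$, $y_i$, $s_i$, $\langle y,u_i\rangle$ do not depend on the later choices of the oracle.

The oracle will answer $(f_0(x_m),g_m)$. Here $f_0$ is a function with Lipschitz gradient, and both parts of the answer depend only on these quantities and on $e_i,u_i$ for $i\le m$. The next lemma, a variant of the interpolation in [2], makes these answers exact.

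**Lemma D.1.** *For every small $\tau>0$ there is a $C^1$ function $f=f_0+h$ with the following properties.*

- *$h$ vanishes outside the disjoint balls $B(x_m,\tau)$, $m\le N$, and $|h|=O(\tau)$.*
- *Near $x_m$, $f(x)=f_0(x_m)+\langle g_m,x-x_m\rangle$.*
- *On $B(x_m,\tau)$, $\nabla f$ is within $O(\tau)$ of the segment $[g_m,\nabla f_0(x_m)]$.*

*The implied constants may depend on $f_0$ and the answers, but not on $\tau$.*

*Proof.* Choose a smooth nonincreasing $\chi$, equal to $1$ near $0$ and to $0$ on $[\tau,\infty)$, with $|\rho\chi'(\rho)|\le\tau$. It exists because $\int_0^\tau d\rho/\rho$ diverges. Put
$$H_m(x)=f_0(x_m)+\langle g_m,x-x_m\rangle-f_0(x),\qquad h(x)=\sum_m\chi(\|x-x_m\|)H_m(x).$$
We have $|H_m(x)|=O(\|x-x_m\|)$. On the $m$-th ball, therefore, $\nabla f=\chi g_m+(1-\chi)\nabla f_0(x_m)+O(\tau)$. ∎

When run on $f$, the algorithm makes the same queries and returns the same $\hat x$. For small $\tau$ the balls stay away from $x^*$, since each $x_m$ is orthogonal to $e_n$.

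### D.2 Proof of Theorem 5.4

Rescale so that $\alpha=1$. Set
$$\Lambda=\ln\frac1\mu,\qquad K=8\cdot10^4,\qquad p=K\mu\Lambda,\qquad A=\sqrt{\mu/\Lambda},\qquad\omega=\frac A{\sqrt p}.$$
For small $\mu$, we have $\mu\le1/100$, $\mu\le p\le1/2$, $\ln(1+1/p)\le\Lambda$ and $\omega\le1/200$.

Let $Q$ be the projection onto the span of the $u_i$. Define
$$b(y)=\sum_{i=1}^n\frac{Ay_i}{\sqrt{s_i+p}}\,u_i,\qquad E(y)=Qy-b(y),\qquad f_0(x)=\mu r^2+\tfrac18\|E(y)\|^2,$$
with $f_0(x^*)=0$. The subscripts $\le m$ and $>m$ denote the components along $u_1,\dots,u_m$ and along $u_{m+1},\dots,u_n$.

**Step 1: estimates on $b$.** We claim that for $y\ne0$ and $0\le m\le n$,
$$\|b_{>m}\|^2\le\mu(1-s_m)r^2,\qquad\|Db_{>m}\|\le\frac{2A}{\sqrt{s_m+p}},\qquad\|D^2b[v,v]\|\le\frac{7A\|v\|^2}{r(s_0+p)}. \tag{9}$$
In particular, $\|b\|\le\sqrt\mu\,r$ and $\|Db\|\le2\omega$. All three bounds use that, for $k>0$,
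$$\sum_{i>m}\frac{y_i^2}{(s_i+p)^k}\le r^2\int_{s_m}^1\frac{ds}{(s+p)^k}. \tag{10}$$

For $k=1$, the integral is convex in $s_m$, vanishes at $s_m=1$, and is at most $\Lambda$ at $s_m=0$. It is thus at most $\Lambda(1-s_m)$, which proves the first bound.

Let a dot denote differentiation along a unit vector $v$, and put $v_i=\langle v,e_i\rangle$. Since $\|P_iy-s_iy\|^2=s_i(1-s_i)r^2$, we have
$$|\dot s_i|\le2\sqrt{s_i(1-s_i)}/r\le1/r.$$
Differentiating $s_ir^2=\|P_iy\|^2$ twice then gives $|\ddot s_i|\le6/r^2$. The coordinates $b_i=\langle b,u_i\rangle$ therefore satisfy
$$|\dot b_i|\le\frac{A|v_i|}{\sqrt{s_i+p}}+\frac{A|y_i|}{r(s_i+p)},\qquad|\ddot b_i|\le\frac{2A|v_i|}{r(s_i+p)}+\frac{6A|y_i|}{r^2(s_i+p)^{3/2}}.$$
Inequality (10) with $k=2$ and $k=3$ proves the other two bounds.

**Step 2: properties of $f_0$.** We have
$$\nabla f_0=2\mu y+\tfrac14\big(E-Db^\top E\big).$$
Since $\|Qy\|\le\sqrt{s_0}\,r$, we have $\|E\|\le2r\sqrt{s_0+p}$. By (9),
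$$\|\nabla^2f_0\|\le2\mu+\tfrac14\big((1+2\omega)^2+14\omega\big)\le\tfrac12\qquad(y\neq0).$$
The function $f_0$ is homogeneous of degree two in $y$. It is therefore $C^1$, with a $\frac12$-Lipschitz gradient, and $\langle\nabla f_0,y\rangle=2f_0$. It follows that $\nabla f_0(x)$ belongs to the convex set
$$\mathcal G(x)=\Big\{v:\ \langle v,y\rangle\ge f_0(x)+\tfrac78\mu r^2,\quad\langle\nabla f_0(x),v\rangle\ge\tfrac9{10}\|v\|^2\Big\}.$$

**Step 3: the answers.** At $x_m$, write $s=s_m$ and $Z=\|E_{\le m}\|$. The oracle returns
$$g=g_m=\frac{2\mu}sP_my+\tfrac14E_{\le m},$$
which involves no direction chosen later. We show that $g\in\mathcal G(x_m)$.

First,
$$\langle g,y\rangle=2\mu r^2+\tfrac14\big(Z^2+\langle E_{\le m},b_{\le m}\rangle\big)\ge2\mu r^2+\tfrac18Z^2-\tfrac18\|b_{\le m}\|^2.$$
At $x_m$ we have $E_{>m}=-b_{>m}$. Hence
$$\langle g,y\rangle-f_0(x_m)\ge\mu r^2-\tfrac18\|b\|^2\ge\tfrac78\mu r^2.$$
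This is the first condition. It also gives $\|g\|\ge\mu r$.

For the second condition, put $T=\mu r\sqrt{(1-s)/s}$. Then
$$g=2\mu y+\tfrac14E_{\le m}+w,\qquad w=\frac{2\mu}s(P_my-sy),\qquad\|w\|=2T.$$
The coordinate of $E$ along $u_m$ is $-b_m\neq0$. By (8),
$$Z^2\ge\frac{A^2y_m^2}{s+p}\ge\frac{A^2p(1-s)r^2}{2s}=\frac K2T^2,$$
so that $T\le Z/200$. By (9),
$$\|Db^\top E\|\le2\omega Z+\frac{2A}{\sqrt s}\sqrt{\mu(1-s)}\,r\le2\omega Z+2T.$$
Consequently,
$$\big\|\tfrac14Db^\top E+w\big\|\le Z/50.$$

Next, $\langle y,E_{\le m}\rangle=Z^2+\langle b,E_{\le m}\rangle\ge-\sqrt\mu\,rZ$. Taking the inner product of $g$ with $E_{\le m}/Z$ gives
$$\|g\|\ge\tfrac14Z-2T-2\mu^{3/2}r\ge0.24\,Z-0.2\|g\|,$$
so $\|g\|\ge Z/5$. Finally,
$$\nabla f_0(x_m)-g=\tfrac14E_{>m}-\big(\tfrac14Db^\top E+w\big),$$
and $E_{>m}$ is orthogonal to $g$. Therefore
$$\langle\nabla f_0(x_m),g\rangle\ge\|g\|^2-\tfrac1{50}Z\|g\|\ge\tfrac9{10}\|g\|^2.$$

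**Step 4: star strong convexity and the error.** Apply Lemma D.1. Each segment $[g_m,\nabla f_0(x_m)]$ lies in $\mathcal G(x_m)$ and avoids $0$. For small $\tau$, the following therefore hold at every $x$, with $v=\nabla f(x)$:
$$f(x)\ge\tfrac\mu2r^2,\qquad\langle v,y\rangle\ge f(x)+\tfrac\mu2r^2,\qquad\langle\nabla f_0(x),v\rangle\ge\tfrac45\|v\|^2. \tag{11}$$
Thus $x^*$ is the unique minimizer, and $f\in{}^*\mathrm{SC}^-(\mu)$.

Also $f(0)\le\frac98\mu+O(\tau)\le2\mu$. By (7), $f(\hat x)\ge\frac\mu2(1-p)^N$. This proves item 3. Item 2 is part of Lemma D.1.

**Step 5: the descent inequality.** Let $x'=x-tv$ with $0<t\le1$. By Step 2 and (11),
$$f_0(x')-f_0(x)\le-\tfrac45t\|v\|^2+\tfrac14t^2\|v\|^2\le-0.55\,t\|v\|^2.$$
This proves item 1 when neither $x$ nor $x'$ lies in one of the balls.

We have $\mu r\le\|v\|=O(r)$ and $|h|=O(\tau r^2)$, uniformly in $x$. Hence $|h(x)|+|h(x')|=O(\tau)\|v\|^2$. For small $\tau$, this proves item 1 whenever $t\ge\sqrt\tau$.

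It remains to treat $t<\sqrt\tau$, with one of the two points in $B(x_m,\tau)$. Both points are then within $O(\sqrt\tau)$ of $x_m$, so they lie in no other ball. Let $\rho\le\bar\rho$ be their distances to $x_m$.

At the nearer point, $|H_m|=O(\rho)$, and $\rho\,(\chi(\rho)-\chi(\bar\rho))\le\tau(\bar\rho-\rho)$. Replacing $\chi(\rho)$ by $\chi(\bar\rho)$ therefore changes the value of $f$ there by $O(\tau)\|x-x'\|$. It follows that
$$f(x')-f(x)=-t\langle\bar v,v\rangle+O(\sqrt\tau)\,t\|v\|,\qquad\bar v=\chi(\bar\rho)g_m+(1-\chi(\bar\rho))\nabla f_0(x_m).$$
Since $\chi(\bar\rho)\le\chi(\|x-x_m\|)$, the vector $\bar v$ is within $O(\sqrt\tau)$ of the segment $[v,\nabla f_0(x)]$. By (11),
$$\langle\bar v,v\rangle\ge\tfrac45\|v\|^2-O(\sqrt\tau)\|v\|.$$
Near $x_m$, $\|v\|$ is bounded below independently of $\tau$. Item 1 follows for small $\tau$. ∎

**Lower bound in Theorem 5.1.** The function above lies in $\mathrm{DI}^+_\alpha(1/\alpha)\subseteq\mathrm{DI}^+_\alpha(L)$. Since $1-p\ge e^{-2p}$, success requires
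$$N\ge\frac1{2p}\ln\frac1{4\varepsilon}=\Omega\Big(\frac\kappa{\log\kappa}\log\frac1\varepsilon\Big).\qquad∎$$

### D.3 Lower bound in Theorem 5.2

For $\sigma<24$, the bound follows from the one in Appendix B. Assume $\sigma\ge24$, and set $p=102/(\sigma\sqrt\kappa)\le1/2$ and $\vartheta=\sqrt{1-p}$. With the convention $y_0=0$, define
$$S^2=\sum_{i=1}^N(y_i-\vartheta y_{i-1})^2,\qquad\psi=\frac L{16}S^2,\qquad f_0=\mu r^2+\psi.$$
This is a convex quadratic, with smoothness constant at most $L/2+2\mu$.

At $x_m$, the terms of $S^2$ with $i>m$ vanish. Hence $\nabla\psi(x_m)$ lies in the span of $e_1,\dots,e_m$. With $s=s_m$, the oracle returns
$$g_m=\nabla\psi(x_m)+\frac\delta{4\sqrt s}P_my.$$
Then
$$\|g_m-\nabla f_0(x_m)\|\le\Big(\frac\delta4+2\mu\Big)r\le\frac{\delta r}3,\qquad\langle g_m,y\rangle-f_0(x_m)=\psi+\frac\delta4\sqrt s\,r^2-\mu r^2.$$

We claim that the last quantity is at least $\mu r^2$. This is clear if $\sqrt s\ge8/\sigma$. Otherwise $s\le1/9$. By (8) and the Cauchy–Schwarz inequality,
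$$\tfrac89pr^2\le y_m^2\le\sum_{i\le m}(y_i^2-\vartheta^2y_{i-1}^2)\le2S\sqrt s\,r.$$
Thus $S\ge p\sigma r/18$, and $\psi\ge Lp^2\sigma^2r^2/5184\ge2\mu r^2$. This proves the claim.

The true gradient also satisfies $\langle\nabla f_0,y\rangle-f_0\ge\mu r^2$. For small $\tau$, Lemma D.1 therefore gives $f=f_0+h\in{}^*\mathrm{SC}^-(\mu)$, with unique minimizer $x^*$ and $\|h\|_*\le\delta/2$. We have $\delta\le\sqrt{\mu L}\le L/24$ and $\mu\le L/576$. By Proposition 4.3,
$$f\in\mathrm{SC}^+\big(\tfrac L2+2\mu+\tfrac\delta2,\ \delta\big)\subseteq\mathrm{SC}^+(L,\delta).$$

Finally, $f(0)\le L/2$, while $f(\hat x)\ge\frac\mu2(1-p)^N$ by (7). Success requires
$$N\ge\frac1{2p}\ln\frac1{\kappa\varepsilon}=\Omega\Big(\sigma\sqrt\kappa\,\log\frac1\varepsilon\Big).\qquad∎$$
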